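# On the Limit of Time-Varying Scheduling in Scalar Wireless Networked Control Systems with Independent Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ scalar plants whose control packets cross one unreliable channel and take effect one sampling period later. Deng, Tan and Wong found the stability condition for schedulers under which each plant sees i.i.d. dropouts. We determine how far their condition can be improved when the dropouts remain independent but their rates vary arbitrarily with time. For a common sampling period, the stability region is an explicit polytope. It is attained by time-sharing among at most $N$ patterns, each of which alternates two priority orders. The converse holds against nonlinear controllers and aperiodic schedules. For identical plants the condition is a single inequality. With fixed channel quality and weak instability, it admits more plants than i.i.d. scheduling by a factor linear in the frame length. In general, testing the condition is NP-hard under Turing reductions when the frame length is given in binary. For heterogeneous sampling periods, a common channel quality and sufficiently mild instability, we also find the exact condition for schedulers that restart periodically.

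## I. Introduction

In a wireless networked control system (WNCS), the scheduler determines the dropout process that each controller must withstand. Deng, Tan and Wong [1] studied the joint design of both parts for scalar plants. They combined the maximum dropout rate of a delayed loop [2] with the timely capacity region of the network [3], [4], and obtained an exact stability condition for *i.i.d. scheduling policies*. For independent dropouts with periodic rates they gave a sufficient condition only, namely that every rate be below the i.i.d. threshold. They left open both non-i.i.d. scheduling and the exact condition for heterogeneous sampling periods.

Varying the schedule over time cannot enlarge the timely capacity region [4]. It can enlarge the stability region, because stability depends on when deliveries occur. Two effects compete. Concentrating service in a few frames makes long outages less likely. On the other hand, a controller must compute a packet before it learns the fate of the previous one, so deliveries in adjacent frames interfere.

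Several works treat parts of this problem. Ishii [5] derived loss thresholds for periodic transmission in one loop. Kundu and Quevedo [6] considered several plants under clock-driven schedules of a *prescribed* period, and tested each candidate by matrix inequalities. Riccati-type recursions for delayed systems with multiplicative noise appear in [7], [8]. For remote estimation with unlimited scheduler memory, Wu et al. [9] gave a sufficient condition. Liu et al. [10] gave an exact one for sensors with common channel statistics, and it does not depend on the number of plants. To our knowledge, the region achievable in the model of [1] by all schedules with independent dropouts has not been determined.

Our contributions are as follows; see also Table I.

- For one scalar loop with independent dropouts, we show that the least mean-square state is the open-loop value divided by a hard-core partition function. This gives an exact test for periodic dropout rates (Theorem 1).
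- For a common sampling period, we find the exact stability region over all policies with independent dropouts (Theorem 2). This is the main result.
- For identical plants, we reduce the condition to one inequality and quantify the gain over [1] (Theorem 3).
- We show that the general condition has no polynomial-time test unless P = NP, when the frame length is given in binary (Theorem 4).
- For heterogeneous sampling periods, we find the exact condition for restarting policies, assuming a common channel quality and a bound on each plant's growth rate (Theorem 5).

**Table I. Exact stability conditions**

| Policies | Setting | Condition |
|---|---|---|
| i.i.d. | common period | $2^N$ inequalities [1] |
| independent | common period | (6), a finite linear program |
| independent | identical plants and links | (7), one inequality |
| restarting | any periods, common link quality, assumption (10) | (11), one inequality |

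Sec. II gives the model and Sec. III the main result. Secs. IV–VI treat symmetry, complexity and heterogeneous periods. Sec. VII gives examples and Sec. VIII concludes. We write $[N]=\{1,\dots,N\}$, and logarithms are natural.

## II. System Model

We use the model of [1].

**Sub-System Dynamics.** A slot lasts $\Delta$ time units and a frame consists of $h$ slots. Plant $i\in[N]$ obeys $\dot x^i=A_ix^i+B_iu^i$, with scalars $A_i\ge0$ and $B_i\ne0$, and is sampled once per frame. The samples satisfy
$$x^i_{k+1}=\bar A_ix^i_k+\gamma^i_{k-1}\bar B_iu^i_{k-1},\qquad k\ge1, \tag{1}$$
where $\bar A_i=e^{A_ih\Delta}$ and $\bar B_i\neq0$. The indicator $\gamma^i_k$ is 1 if packet $u^i_k$ is delivered within frame $k$, and 0 otherwise. Put
$$\alpha_i\triangleq\log\bar A_i^2=2A_ih\Delta .$$
Sub-system $i$ is *stable* if $\mathbb E[(x_k^i)^2]\to0$ for all initial data $x_1^i,u_0^i,\gamma_0^i$.

**Wireless Channel and Scheduler.** At most one packet is sent per slot. A transmission to plant $i$ succeeds with probability $p_i$, independently of the past, and the scheduler learns the outcome at the end of the slot. We assume $0<p_i<1$ and put $\lambda_i=-\log(1-p_i)$. Perfect links are discussed after Theorem 2.

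**Design Spaces.** A *scheduling policy* may use the clock, randomization and past acknowledgements. As in [1], it alone determines the law of the indicators, so it does not read the packets.

A *control policy* computes $u_k^i$ from the samples $x_1^i,\dots,x_k^i$ and its own past inputs. Thus $u_k^i$ may depend on $\gamma^i_1,\dots,\gamma^i_{k-2}$, but not on $\gamma^i_{k-1}$. Our converses allow any function of these indicators and the initial data. By conditioning, they also allow private randomization. Our constructions use linear controllers.

**Assumption on Scheduling Policy.** A policy is *independent* if, for each $i$, the variables $\gamma_1^i,\gamma_2^i,\dots$ are mutually independent. Their rates are arbitrary, and so is the dependence between plants. This class contains the i.i.d. and the independent periodic policies of [1]. It also contains every clock-driven policy that uses acknowledgements only within the current frame. Secs. III–V concern this class.

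## III. Stability Analysis

### A. Least Mean-Square State of the Control System

Fix one sub-system, drop its index, and write $a=\bar A_i$ and $b=\bar B_i$. Let
$$q_k=P(\gamma_k=0)\in(0,1],\qquad r_k=1-q_k,\qquad z_k=r_k/q_k .$$
Call a set of integers *sparse* if it contains no two consecutive integers, and define
$$Z_K\triangleq\sum_{I\subset[K]\text{ sparse}}\ \prod_{k\in I}z_k . \tag{2}$$
This is the partition function of the hard-core model on a path, with the delivery odds as activities.

**Theorem 1.** Suppose that $\gamma_1,\gamma_2,\dots$ are independent.

(a) If $u_0=0$, then the minimum over all control policies satisfies
$$\min\ \mathbb E[x_{K+2}^2]=\frac{a^{2K+2}x_1^2}{Z_K}. \tag{3}$$

(b) Suppose also that $q_k$ has period $n$. Let $\rho$ be the spectral radius of
$$\Phi=\begin{pmatrix}1&z_1\\1&0\end{pmatrix}\cdots\begin{pmatrix}1&z_n\\1&0\end{pmatrix}.$$
Then $\rho=\lim_m Z_{mn}^{1/m}$, and the sub-system can be stabilized if and only if $\rho>a^{2n}$. In that case, exponential mean-square decay is achieved by
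$$u_k=-\frac ab\,\kappa_k\,(ax_k+r_{k-1}bu_{k-1}) \tag{4}$$
with suitable $n$-periodic gains $\kappa_k$, where $r_0=r_n$.

*Proof:* See Appendix A. ∎

For $n=1$, part (b) reads $z>a^4-a^2$. This is the threshold $q<1/(a^4-a^2+1)$ of [2], and (4) has the predictor form used there. For general $n$, part (b) replaces the sufficient condition of [1, Theorem 5] by an exact one.

We need three properties of $Z_K$. For $z,z'\ge0$, let
$$G(z,z')=\begin{pmatrix}1&\sqrt{z'}\\ \sqrt z&0\end{pmatrix},\qquad s(z,z')\triangleq\|G(z,z')\|_2 .$$
Explicitly,
$$s(z,z')^2=\tfrac12\Big(1+z+z'+\sqrt{(1+z+z')^2-4zz'}\Big). \tag{5}$$
The function $s$ is symmetric and nondecreasing in each argument, and $s(z,0)=\sqrt{1+z}$.

**Lemma 1.**

(a) $Z_K\le\sqrt{(1+z_1)(1+z_K)}\ \prod_{k=1}^{K-1}s(z_k,z_{k+1})$.

(b) If $(z_1,\dots,z_{2m})=(z,z',\dots,z,z')$, then $Z_{2m}\ge s(z,z')^{2m}$.

(c) $\log Z_K$ is nondecreasing and convex in each $r_k\in[0,1)$ separately.

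*Proof:* Expanding the product shows that $Z_K$ is the top-left entry of
$$G(0,z_1)G(z_1,z_2)\cdots G(z_K,0).$$
Taking norms gives (a).

For (b), put $G=G(z,z')$, so that $G(z',z)=G^{\mathsf T}$. The trace of $(GG^{\mathsf T})^m$ is at least $s(z,z')^{2m}$. It equals the part of the sum (2) over sparse sets that do not contain both $1$ and $2m$.

For (c), write $Z_K=U+z_kV$, where $U$ and $V$ do not involve $z_k$. Removing $k$ from a sparse set leaves a sparse set, so $0<V\le U$. Monotonicity is clear. With $r=r_k$,
$$\frac{\partial^2\log Z_K}{\partial r^2}=\frac1{(1-r)^2}-\frac{(U-V)^2}{(U(1-r)+Vr)^2}\ge0. \qquad∎$$

Parts (a) and (b) are a one-dimensional instance of the chessboard estimate of statistical mechanics [11]. They bound an arbitrary sequence by the two-periodic sequences built from its adjacent pairs. The point for scheduling is that one choice of pairs serves all $N$ plants at once.

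### B. Priority Orders of the Network System

Let $\Theta_1,\dots,\Theta_N$ be independent geometric variables with means $1/p_i$. A *priority order* $\pi$ serves the plants in that order, each until its first success. In a window of $T$ slots, it misses plant $i$ with probability
$$q_i^\pi(T)=P\Big(\sum_{j\preceq_\pi i}\Theta_j>T\Big)\ \ge\ e^{-T\lambda_i},$$
where the sum runs over $i$ and its predecessors. The next lemma restates the polymatroid structure found in [3], [12].

**Lemma 2.** Fix any policy and any window of $T$ slots. Let $R_i$ be the probability that plant $i$ receives a packet in the window. Then there is a random order $\pi$ such that $R_i\le\mathbb E[1-q_i^\pi(T)]$ for all $i$.

*Proof:* Let $U_i$ count the attempts to plant $i$ in the window, up to and including its first success. Then $R_i=p_i\mathbb E[U_i]$. Sampling the outcomes of each link in advance shows that, for every $\mathcal S\subset[N]$,
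$$\sum_{i\in\mathcal S}\frac{R_i}{p_i}\le f(\mathcal S)\triangleq\mathbb E\min\Big\{T,\sum_{i\in\mathcal S}\Theta_i\Big\}.$$
The function $f$ is monotone and submodular, with $f(\emptyset)=0$. By Edmonds' theorem [13], the vector $(R_i/p_i)_i$ is dominated by a convex combination of greedy vectors. The greedy vector of $\pi$ has coordinates $f(\mathcal S\cup\{i\})-f(\mathcal S)$, where $\mathcal S$ is the set of predecessors of $i$. Since $\mathbb E\min\{\Theta_i,t\}=P(\Theta_i\le t)/p_i$ for integers $t\ge0$, this coordinate equals $(1-q_i^\pi(T))/p_i$. ∎

### C. Stability Condition of the WNCS

For priority orders $\pi$ and $\sigma$, put
$$z_i^\pi=\frac{1-q_i^\pi(h)}{q_i^\pi(h)},\qquad g_i(\pi,\sigma)=\log s(z_i^\pi,z_i^\sigma).$$

**Theorem 2.** There exist an independent scheduling policy and control policies that stabilize all sub-systems if and only if some probability distribution $w$ on pairs of priority orders satisfies
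$$\alpha_i<\sum_{\pi,\sigma}w(\pi,\sigma)\,g_i(\pi,\sigma),\qquad\forall i\in[N]. \tag{6}$$
If (6) holds, exponential mean-square stability is achieved by controllers (4) and a deterministic periodic schedule. One period consists of at most $N$ blocks of the form $\pi,\sigma,\dots,\pi,\sigma$, each followed by an idle frame.

*Proof:* **"If" Part.** Maximize the smallest slack in (6) over $w$. This linear program has $N+1$ constraints besides nonnegativity, and its optimal slack is positive. Hence a basic optimal solution uses at most $N$ pairs.

Fix a large $L$. For each pair in use, run $2\lceil Lw(\pi,\sigma)/2\rceil$ frames alternating $\pi$ and $\sigma$, and then one idle frame. Repeat this sequence forever. The policy is independent and has period $n\le L+3N$.

An idle frame has $z=0$, so (2) factors over the blocks. By Lemma 1(b), the spectral radius $\rho_i$ of plant $i$ satisfies
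$$\log\rho_i\ge L\sum_{\pi,\sigma}w(\pi,\sigma)g_i(\pi,\sigma).$$
For large $L$ this exceeds $n\alpha_i$ for every $i$, and Theorem 1(b) applies.

**"Only If" Part.** Let an independent policy, together with some controllers, stabilize all sub-systems. Let $Z_K^i$ be the sum (2) for plant $i$. Theorem 1(a) with $x_1^i=1$ and $u_0^i=0$ gives
$$\log Z_K^i-(K+1)\alpha_i\to\infty .$$
Fix $K\ge2$ so large that $\log Z_K^i>(K-1)\alpha_i+h\lambda_i$ for all $i$.

Apply Lemma 2 to each of the first $K$ frames, and draw the resulting orders $\pi_1,\dots,\pi_K$ independently. By Lemma 1(c), we may apply Jensen's inequality one frame at a time. Together with Lemma 1(a) and $1+z_i^\pi\le e^{h\lambda_i}$, this yields
$$\log Z_K^i\le\mathbb E\log Z_K(z_i^{\pi_1},\dots,z_i^{\pi_K})\le h\lambda_i+\sum_{k=1}^{K-1}\mathbb E\,g_i(\pi_k,\pi_{k+1}).$$
Let $w$ be the average over $k\in[K-1]$ of the laws of $(\pi_k,\pi_{k+1})$. It does not depend on $i$, and it satisfies (6). ∎

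The stability region in $(\alpha_1,\dots,\alpha_N)$ is therefore a polytope with its upper boundary removed. Longer patterns, aperiodicity, randomization and nonlinear control add nothing to it.

**Perfect links.** Sub-systems with $p_i=1$ can be deleted before (6) is tested. The converse applies to the remaining ones. For the construction, give each deleted sub-system one private frame per period, followed by an idle frame, and send its packet with probability $1-\epsilon$. Choose $L$ large and then $\epsilon>0$ small.

## IV. The Symmetric-Structure Case

Let $A_i=A$ and $p_i=p$ for all $i$, and put $\lambda=-\log(1-p)$. The plant of rank $j$ in an order is missed with probability $P(\mathrm{Bin}(h,p)<j)$. Let $\zeta_j$ be its delivery odds, so that $\zeta_1\ge\zeta_2\ge\cdots$ and $\zeta_j=0$ for $j>h$. Define
$$C(T,p)\triangleq-\sum_{j=1}^{T}\log P(\mathrm{Bin}(T,p)<j).$$

**Theorem 3.** In the symmetric-structure case, the system can be stabilized under an independent policy if and only if
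$$2NAh\Delta<\sum_{j=1}^N\log s(\zeta_j,\zeta_{N+1-j}). \tag{7}$$
For $N\ge2h$, this reads
$$2NAh\Delta<C(h,p). \tag{8}$$
Moreover, for fixed $p$,
$$\frac{\lambda-p}{2}\,T^2\le C(T,p)\le\frac{\lambda-p}{2}\,T^2+O(T\log(T+1)). \tag{9}$$

*Proof:* See Appendix B. ∎

The optimal pattern alternates an order with its reverse.

For comparison, when $N\ge h$ the i.i.d. condition of [1] is $N(1-q_{\max})<hp$, where $q_{\max}=1/(\bar A^4-\bar A^2+1)$. As $A\Delta\to0$ with $h$ and $p$ fixed, $1-q_{\max}\sim2Ah\Delta$. The ratio of the largest stabilizable $N$ in the two classes therefore tends to
$$\frac{C(h,p)}{hp}=\frac{\lambda-p}{2p}\,h+O(\log(h+1)).$$
Thus the loss from i.i.d. scheduling is unbounded, and this ratio is exactly what independent scheduling can recover.

## V. Complexity of the General Condition

Condition (6) has $(N!)^2$ variables. The next result rules out an efficient general test.

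**Theorem 4.** Given rational $p_i\in(1/2,2/3]$, rational $\alpha_i\ge0$ and an integer $h$ written in binary, deciding (6) is NP-hard under polynomial-time Turing reductions.

*Proof:* See Appendix C. ∎

The reduction uses exponentially long frames. We make no claim for $h$ bounded by a polynomial in $N$.

## VI. Heterogeneous Sampling Periods

Now let plant $i$ have frames of $h_i$ slots, with $\bar A_i=e^{A_ih_i\Delta}$ in (1). Let $H$ be any common multiple of the $h_i$, and divide time into *big frames* of $H$ slots.

Theorem 1(b) decides stability whenever a plant's dropouts are independent with periodic rates. However, the cyclo-periodic policies in the proof of [1, Theorem 6] need not give independent dropouts. Take perfect links, $h_1=1$, $h_2=2$ and $\bar A_1^2=\bar A_2^2=3/2$. Choose a plant by a fair coin in the first slot of each big frame, and repeat the choice in the second slot. The buffer of plant 2 records the choice, so the policy has the form used in [1]. Every dropout rate is $1/2<q_{\max}=4/7$. Yet plant 1 misses $m$ big frames with probability $2^{-m}$ while its squared state grows by $(9/4)^m$, so no controller stabilizes it.

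We therefore use a class that contains all those policies. A policy is *$H$-restarting* if, in each big frame, it uses only the clock, fresh randomness and the acknowledgements of that big frame.

**Theorem 5.** Let $p_i=p$ for all $i$, and assume that
$$4A_iH^2\Delta<C(H,p),\qquad\forall i\in[N]. \tag{10}$$
Then the system can be stabilized under an $H$-restarting policy if and only if
$$2H\Delta\sum_{i=1}^NA_i<C(H,p). \tag{11}$$
Condition (11) is necessary even without (10).

*Proof:* See Appendix D. ∎

By (9), assumption (10) holds for every $H$ if $A_i\Delta<(\lambda-p)/8$ for all $i$. The sampling periods enter (11) only through $H$. The total growth rate $\sum_iA_i$ that can be stabilized is then asymptotic to $(\lambda-p)H/(4\Delta)$. It increases linearly with the time for which the scheduler may remember acknowledgements.

## VII. Numerical Examples

These examples are direct evaluations of the formulas above.

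**Number of Plants.** Let $A=1$, $\Delta=0.01$, $h=5$ and $p=1/2$. The i.i.d. condition is $0.10413N<2.5$, which allows 24 plants. Since $C(5,1/2)\approx6.072$, independent policies stabilize 60 plants and no more. Since $C(10,1/2)\approx17.84$, policies that restart every second frame stabilize 89 plants and no more.

**Effect of the Sampling Period.** Let $N=2$, $A=1$, $\Delta=0.1$ and $p=0.425$. It is reported in [1] that, among $h\le10$, i.i.d. policies succeed only for $h\in\{2,7,8,9,10\}$. The right side of (7) is at least $\log(1+\zeta_1)=h\lambda>0.55h$, and the left side is $0.4h$. Alternation thus stabilizes this system for every $h$.

## VIII. Conclusion

For scalar plants with a common sampling period, we have found the full extent to which the i.i.d. condition of [1] improves when the dropouts remain independent. The limit is the polytope (6), attained by time-shared alternation of priority orders. Any further gain requires dependence across frames. Theorem 5 measures that gain for restarting policies when the links are equal and the plants are mildly unstable. We have not settled heterogeneous periods in general, vector plants, or longer delays.

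## Appendix

### A. Proof of Theorem 1

We complete squares as in [2], [7]. The new observation is that the reciprocals of the cost coefficients obey a linear recursion.

Put $e_k=x_{k+2}/a^{k+1}$ and $v_k=-bu_k/a^{k+1}$, so that $e_k=e_{k-1}-\gamma_kv_k$. Define
$$y_k=e_{k-2}-r_{k-1}v_{k-1}=a^{-k}(ax_k+r_{k-1}bu_{k-1}),\qquad d_k=q_kr_k\,\mathbb E[v_k^2].$$
In part (a), $v_0=0$ and the value of $r_0$ is irrelevant.

For fixed initial data, $y_k$, $v_k$ and $v_{k-1}$ are functions of $\gamma_1,\dots,\gamma_{k-2}$. Also,
$$e_{k-1}=y_k-(\gamma_{k-1}-r_{k-1})v_{k-1},\qquad y_{k+1}=e_{k-1}-r_kv_k .$$
Independence therefore gives
$$\mathbb E[e_{k-1}^2]=\mathbb E[y_k^2]+d_{k-1},\qquad \mathbb E[y_{k+1}^2]=\mathbb E[(y_k-r_kv_k)^2]+d_{k-1}. \tag{12}$$
These identities hold for $k\ge2$, and also for $k=1$ when $u_0=0$.

Let positive numbers $W_k$ satisfy
$$W_k=W_{k+1}+z_kW_{k+2}, \tag{13}$$
and set
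$$V_k=\frac{\mathbb E[y_k^2]}{W_k}+\frac{d_{k-1}}{W_{k+1}},\qquad\kappa_k=\frac{W_{k+2}}{q_kW_k}.$$
By (12) and (13),
$$V_{k+1}-V_k=\mathbb E\Big[\frac{(y_k-r_kv_k)^2}{W_{k+1}}+\frac{q_kr_kv_k^2}{W_{k+2}}-\frac{y_k^2}{W_k}\Big]=\frac{q_kr_kW_k}{W_{k+1}W_{k+2}}\,\mathbb E[(v_k-\kappa_ky_k)^2]. \tag{14}$$
The choice $v_k=\kappa_ky_k$ is exactly the law (4).

(a) Take $W_{K+1}=W_{K+2}=1$. By (13), $W_k$ is the sum (2) over sparse subsets of $\{k,\dots,K\}$, so $W_1=Z_K$. We have $V_1=x_1^2/Z_K$ and $V_{K+1}=\mathbb E[e_K^2]$. Summing (14) gives $V_{K+1}\ge V_1$, with equality under (4). This proves (3).

(b) The first column of $\Phi$ has entries at least 1, so $\rho\ge1$. The first row of $\Phi$ dominates the second. A nonnegative Perron eigenvector $\xi$ thus has $\xi_1\ge\xi_2$, so $\xi_1>0$. Then $\xi=\Phi\xi/\rho$ is positive.

By (13), $Z_{mn}=(1,0)\,\Phi^m(1,1)^{\mathsf T}$, which lies between two positive constant multiples of $\rho^m$. This gives the formula for $\rho$. By (3), it also rules out stability when $\rho\le a^{2n}$.

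Now let $\rho>a^{2n}$. Set $(W_{mn+1},W_{mn+2})^{\mathsf T}=\rho^{-m}\xi$ for $m\ge0$, and define the other $W_k$ by (13). This is consistent because $\Phi\xi=\rho\xi$. Then $W_{k+n}=W_k/\rho$, so $\kappa_k$ is periodic. Under (4), identity (14) gives $V_k=V_2$ for all $k\ge2$ and all initial data. Since $W_{k+1}\le W_k$, (12) yields
$$\mathbb E[x_{k+1}^2]=a^{2k}\,\mathbb E[e_{k-1}^2]\le a^{2k}W_kV_2=O\big((a^{2n}/\rho)^{k/n}\big). \qquad∎$$

### B. Proof of Theorem 3

Let $\Lambda=s^2$, and let $D\ge1$ be the square root in (5). Differentiation gives
$$\Lambda_{zz'}=-\frac{1+z+z'}{D^3}<0 .$$
Since $\Lambda_z,\Lambda_{z'}\ge0$, we also have $(\log\Lambda)_{zz'}<0$. Hence, for $z\ge\tilde z$ and $z'\ge\tilde z'$,
$$\log s(z,z')+\log s(\tilde z,\tilde z')\le\log s(z,\tilde z')+\log s(\tilde z,z').$$
Repeated exchanges show that $\sum_ig_i(\pi,\sigma)$ is largest when $\sigma$ reverses $\pi$. The maximum is the right side of (7). Summing (6) over $i$ therefore gives (7).

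Conversely, let $w$ be uniform on the $N$ cyclic shifts of one order, each paired with its reverse. Every plant receives $1/N$ of the right side of (7), so (7) implies (6).

If $N\ge2h$, at most one of $j$ and $N+1-j$ is at most $h$. Since $s(z,0)=\sqrt{1+z}$, the sum in (7) equals $\sum_{j\le h}\log(1+\zeta_j)=C(h,p)$. This proves (8).

For (9), let
$$J(t)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}.$$
On $[0,p]$ this function decreases from $\lambda$ to $0$, and its integral is $(\lambda-p)/2$. For integers $0\le m\le Tp$, the standard binomial estimates give
$$\frac{e^{-TJ(m/T)}}{T+1}\le P(\mathrm{Bin}(T,p)\le m)\le e^{-TJ(m/T)} .$$
For $m>Tp$ the probability is at least $1/2$. Finally, $\sum_{0\le m\le Tp}TJ(m/T)$ exceeds $T^2\int_0^pJ$ by an amount in $[0,T\lambda]$. Taking logarithms and summing proves (9). ∎

### C. Proof of Theorem 4

We reduce from PARTITION. Step 3 leads to the quadratic objective familiar from two-machine scheduling [15]. All implied constants are absolute.

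**Step 1: Spacing the numbers.** Given positive integers $c_1,\dots,c_n$, put $B=2\sum_jc_j$. Form the $N=3n$ numbers
$$jB,\qquad 2njB,\qquad(2n+1)jB+c_j\qquad(j\in[n]).$$
They split into two equal sums if and only if the $c_j$ do. For one direction, reduce modulo $B$. For the other, place the third number of each triple opposite the first two.

The multiples of $B$ that appear are distinct. So the sorted numbers $b_1<\dots<b_N$ lie in $[B,4n^2B]$, with gaps at least $B/2$. Let $L=c\lceil\log(nB)\rceil$ for a large integer constant $c$, and put $\eta_i=2Lb_i/B$. The $\eta_i$ have gaps at least $L$, and
$$\eta_1\ge2L,\qquad NL\le\eta_N\le8n^2L .$$

**Step 2: The channel.** Choose rationals $\tau_i$ with $|\log\tau_i+\eta_i|\le e^{-L}$, and set
$$p_i=\frac1{2(1-\tau_i)},\qquad h=9^{\lceil\eta_N\rceil}.$$
These data have polynomial bit length, and $p_i\in(1/2,2/3]$. For $j<i$,
$$\log\frac{p_j}{p_j-p_i}=\log\frac{1-\tau_i}{\tau_j-\tau_i}=\eta_j+O(e^{-L}),\qquad\lambda_j-\lambda_i\ge p_j-p_i\ge e^{-\eta_N}.$$
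In particular, $h(\lambda_j-\lambda_i)\ge e^{\eta_N}$.

For nonempty $\mathcal S$, a partial fraction expansion of the generating function gives
$$Q(\mathcal S)\triangleq P\Big(\sum_{j\in\mathcal S}\Theta_j>h\Big)=\sum_{i\in\mathcal S}e^{-h\lambda_i}\prod_{j\in\mathcal S\setminus\{i\}}\frac{p_j}{p_j-p_i}.$$
Each product has absolute value at most $e^{N\eta_N}$. The product for $m=\max\mathcal S$ is at least 1. The other terms therefore contribute a relative error of at most $N\exp(N\eta_N-e^{\eta_N})\le e^{-L}$. Hence
$$-\log Q(\mathcal S)=h\lambda_m-\sum_{j\in\mathcal S\setminus\{m\}}\eta_j+O(Ne^{-L}). \tag{15}$$

**Step 3: A linear objective.** Put $\ell_i^\pi=\log(1+z_i^\pi)=-\log q_i^\pi(h)$. By (15), every $z_i^\pi$ is at least $e^{2L}$. For $z\ge z'$ we have $\sqrt{1+z}\le s(z,z')\le1+\sqrt z$, so
$$2g_i(\pi,\sigma)=\max\{\ell_i^\pi,\ell_i^\sigma\}+O(e^{-L}).$$

Consider the maximum of $\sum_i\eta_i\max\{\ell_i^\pi,\ell_i^\sigma\}$ over $\pi$ and $\sigma$. Assign each plant to its better order, and note that deleting predecessors cannot decrease $\ell_i$. The maximum thus equals that of $\sum_i\eta_i\ell_i$ over all splits of $[N]$ into two ordered lists, with $\ell_i$ computed in the list containing $i$.

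We always have $\ell_i\le h\lambda_i$. If an index $j>i$ precedes $i$, then $\ell_i\le h\lambda_j\le h\lambda_i-e^{\eta_N}$. With increasing lists, by (15), the objective falls short of $h\sum_i\eta_i\lambda_i$ by at most $N^2\eta_N^2+1<e^{\eta_N}$. So optimal lists are increasing.

For increasing lists, the shortfall in (15) is, up to the error term, the sum of $\eta_i\eta_j$ over pairs in the same list. Let $\delta$ be the least difference between the $\eta$-sums of two lists. Then
$$2\max_{\pi,\sigma}\sum_i\eta_ig_i(\pi,\sigma)=h\sum_i\eta_i\lambda_i+\frac12\sum_i\eta_i^2-\frac14\Big(\sum_i\eta_i\Big)^2-\frac{\delta^2}4+O(n^4Le^{-L}).$$
On a yes-instance $\delta=0$, and otherwise $\delta\ge2L/B$. For large $c$, the error term is below $1/(10B^2)$. The first three terms can be computed to that accuracy in polynomial time. Thus approximating the left side within $1/(10B^2)$ decides PARTITION.

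**Step 4: From testing to optimizing.** Let $\mathcal P$ be the closure of the set of vectors $\alpha\ge0$ satisfying (6). It is convex, and $[0,1]^N\subset\mathcal P\subset[0,2h]^N$. The maximum of $\sum_i\eta_i\alpha_i$ over $\mathcal P$ is $\max_{\pi,\sigma}\sum_i\eta_ig_i(\pi,\sigma)$.

A test for (6) provides a weak membership oracle for $\mathcal P$. We use the following result [14, Sec. 4.3]. Given such an oracle for a convex body with known inner and outer balls, a linear function can be maximized within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Together with Step 3, this completes the reduction. ∎

### D. Proof of Theorem 5

Put $\beta_i=2A_iH\Delta$ and $C=C(H,p)$.

**"Only If" Part.** Let $Q_{i,l}$ be the probability that plant $i$ receives nothing in big frame $l$. Under a restarting policy these events are independent over $l$.

Take $x_1^i=1$ and $u_0^i=0$. If nothing arrives in the first $m$ big frames, the squared state reaches at least $e^{m\beta_i}$. Stability therefore requires
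$$-\sum_{l\le m}\log Q_{i,l}>m\beta_i$$
for all $i$ and all large $m$. Lemma 2 with $T=H$ and the convexity of $-\log$ give $-\sum_i\log Q_{i,l}\le C$ for every $l$. Summing over $i$ yields (11).

**"If" Part.** By (10) and (11), there are positive integers $m_i$ and $M$ with
$$\frac{2H\beta_i}C<\frac{m_i}M\le1,\qquad\sum_im_i\le2HM .$$
List each index $i$ consecutively $m_i$ times, and deal the list cyclically into $M$ groups. Each group contains at most $2H$ plants, all distinct. Split each group into two teams, and pad each team with empty places to length $H$.

A *sweep* of a group consists of $2H$ big frames, given alternately to its two teams. Each team uses the $H$ cyclic shifts of its list, one per big frame. Within a big frame, the scheduler serves the team in that order, skipping empty places. It sends each member's current packet until that member has one success, and idles once all are served.

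The member in place $j$ is missed with probability at most $P(\mathrm{Bin}(H,p)<j)$. So each member is missed in a whole sweep with probability at most $e^{-C}$.

One period of the schedule gives each group $L$ sweeps followed by one idle big frame. This policy is $H$-restarting. A period contains $M(2HL+1)$ big frames, and plant $i$ is missed throughout it with probability at most $e^{-m_iLC}$. For large $L$,
$$m_iLC>M(2HL+1)\beta_i,\qquad\forall i. \tag{16}$$

No plant receives two packets in one big frame or in adjacent big frames. Hence, for $k\ge2$, $\gamma_k^i=1$ implies $\gamma_{k-1}^i=0$. With the controller $u_k^i=-\bar A_i^2x_k^i/\bar B_i$, equation (1) becomes
$$x_{k+2}^i=\bar A_i(1-\gamma_k^i)\,x_{k+1}^i,\qquad k\ge2 .$$
After the first period, each period multiplies the mean square by at most $\exp\big(M(2HL+1)\beta_i-m_iLC\big)$. This factor is less than 1 by (16), so every sub-system is exponentially mean-square stable. ∎
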